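# Lipschitz Generalized Demimetric Mappings and the Split Common Fixed Point Problem in $L^p$: the Threshold $p=(3+\sqrt5)/2$

Claude

*Autonomous unpublished manuscript*

Let $E$ be a real, separable, infinite dimensional $L^p$ space with $1<p<\infty$. We show that every nonempty closed convex subset of $E$ is the fixed point set of a Lipschitz generalized demimetric mapping if and only if $p<(3+\sqrt5)/2$. The mapping is the step used in the hybrid method for the split common fixed point problem, with a suitable choice of the second Banach space. For $p\ge(3+\sqrt5)/2$, the supremum of the Hölder exponents available for all such sets is $1/p+1/(p-1)$, and the kernel of a generic operator of rank two already gives the obstruction. If the mapping must also be boundedly regular, the best exponent is $\min\{p/2,2/p\}$.

*Keywords:* Generalized demimetric mapping, split common fixed point problem, metric resolvent, duality mapping, Hölder continuity.

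*2020 Mathematics Subject Classification:* 47H05, 47H09, 46B20.

## 1. Introduction

Let $E$ be a real, smooth, strictly convex and reflexive Banach space with duality mapping $J_E$, and write $F(U)$ for the fixed point set of $U\colon E\to E$. Given a real number $\theta\ne0$, Kawasaki and Takahashi [11] call $U$ *$\theta$-generalized demimetric* if $F(U)\neq\emptyset$ and

$$\theta\langle x-z,J_E(x-Ux)\rangle\ge\|x-Ux\|^2,\qquad \forall x\in E,\ z\in F(U).\tag{1}$$

Positive values of $\theta$ give the demimetric mappings of [15]. The set $F(U)$ is always closed and convex [11]. A sequence $\{U_n\}$ with a common fixed point satisfies *condition* (I) [3] if, whenever $\{x_n\}$ is bounded and $x_n-U_nx_n\to0$, all weak cluster points of $\{x_n\}$ lie in $\cap_nF(U_n)$.

The split common fixed point problem [7] asks for a fixed point of some mappings whose image under a linear operator is a fixed point of some others. Takahashi, Wen and Yao solved it for generalized demimetric mappings in two Banach spaces. For constant positive parameters their result reads as follows.

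**Theorem 1.1.** ([16]) *Suppose that $E$ and $V$ are uniformly convex and smooth, that $A\colon E\to V$ is bounded, linear and nonzero, and that $\theta,\tau>0$. Consider sequences $\{S_n\}$ and $\{T_n\}$ of $\theta$- and $\tau$-generalized demimetric mappings on $E$ and $V$, both satisfying condition* (I)*, such that*
$$\mathbf G=\cap_nF(S_n)\cap A^{-1}\big(\cap_nF(T_n)\big)\ne\emptyset .$$
*Fix $0<r\le1/(\tau\|A\|^2)$ and $x_1\in E$, and put*
$$\begin{cases}
z_n=x_n-rJ_E^{-1}A^*J_V(Ax_n-T_nAx_n),\qquad y_n=S_nz_n,\\
C_n=\{z:\langle z_n-z,J_E(x_n-z_n)\rangle\ge0\},\\
D_n=\{z:\theta\langle z_n-z,J_E(z_n-y_n)\rangle\ge\|z_n-y_n\|^2\},\\
Q_n=\{z:\langle x_n-z,J_E(x_1-x_n)\rangle\ge0\},\\
x_{n+1}=P_{C_n\cap D_n\cap Q_n}x_1,
\end{cases}$$
*where $P$ denotes the metric projection. Then $x_n\to P_{\mathbf G}x_1$ in norm.*

The two spaces are linked here by mappings of the form

$$W=I-rJ_E^{-1}A^*J_V(I-T)A.\tag{2}$$

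In Hilbert spaces, $W$ is Lipschitz whenever $T$ is, and constraints can be merged without losing this property. For instance, [16, Lemma 4.2] turns two nonexpansive mappings with a common fixed point into one sequence of Lipschitz generalized demimetric mappings satisfying condition (I); see [6] for more general rules. In other Banach spaces, the examples listed in [16] are metric projections and metric resolvents. For the former, the estimates of Björnestål and Alber give the following; see also [2, 13] for related continuity results.

**Theorem 1.2.** ([1, 5]) *For $1<p<\infty$, the metric projection onto a nonempty closed convex subset of $L^p$ is Hölder continuous on bounded sets with exponent $\beta_p=\min\{p/2,2/p\}$.*

The mapping (2) can be less regular than this. Take $E=\ell^p$ with $p>2$, the Euclidean plane for $V$, $Ax=(x_1,x_2)$ and $T=0$. At $x=(1,t,0,\dots)$, the second coordinate of $x-Wx$ has order $t^{1/(p-1)}$ as $t\downarrow0$.

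However, a constraint $Ax\in D$ does not depend on the norm of $V$, and Theorem 1.1 leaves that norm largely free. This suggests a question which does not seem to have been raised. *Can $V$ be chosen so that $J_V$ cancels the singularities of $J_E^{-1}$? More generally, can $\mathbf G$ always be described by Lipschitz generalized demimetric mappings satisfying condition* (I)*?*

We answer it when $E$ is a separable infinite dimensional $L^p$ space. Put
$$p_0=\frac{3+\sqrt5}{2}=2.618\ldots,\qquad \gamma_p=\frac1p+\frac1{p-1}.$$
If $p<p_0$ and $A$ is a nuclear operator into a Hilbert space, an arbitrarily small change of the Hilbert norm makes (2) Lipschitz for all metric projections and metric resolvents $T$ of the new norm at once. It follows that every nonempty closed convex set is the fixed point set of a Lipschitz metric resolvent. If $p\ge p_0$, no choice of mappings works, even for two generic linear equations. In that range every Hölder exponent below $\gamma_p$ is available for all nonempty closed convex sets, and no exponent above $\gamma_p$ is. We do not decide whether $\gamma_p$ itself is available when $p>p_0$.

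These exponents exceed that of Theorem 1.2 for every $p\ne2$. We also show that the gain disappears if small residuals must force small distances to the fixed point set. The last section gives applications to split problems and to the geometry of the unit ball of $L^p$.

## 2. Preliminaries

From now on $E=L^p(\Omega,\mu)$ is real, separable and infinite dimensional, $\mu$ is $\sigma$-finite, $1<p<\infty$ and $q=p/(p-1)$. Thus $\Omega$ contains infinitely many disjoint sets of finite positive measure. The letters $K$ and $c$ denote positive constants which may change from line to line. Since $pq=p+q$, we have $(q-1)p=q$, $(q-2)p=q-p$ and $\gamma_p=(q+1)/p$. Moreover,
$$p<p_0\iff p-q<1\iff\gamma_p>1 .$$
So $p<p_0$ expresses the local integrability of $|t|^{(q-2)p}$. The same computation is familiar from the $p$-Laplace equation, where it decides whether $|t|^q\in W^{2,p}_{\rm loc}(\mathbb R)$.

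Write $a^{\langle r\rangle}=|a|^r\operatorname{sgn}a$. For $r>0$, $a,b\in\mathbb R$ and $\sigma=\max\{|a|,|b|\}$,

$$c\,\sigma^{r-1}|a-b|\le|a^{\langle r\rangle}-b^{\langle r\rangle}|\le K\sigma^{r-1}|a-b|,\tag{3}$$

with constants depending only on $r$. Such expressions are read as $0$ when $\sigma=0$. To see (3), reduce to $a=1\ge|b|$ and note that $(1-b^{\langle r\rangle})/(1-b)$ extends to a positive continuous function on $[-1,1]$.

In a Hilbert space $H$, for $1<s\le2$, the Hessian of $\|\cdot\|_H^s/s$ at $\zeta\neq0$ is at least $(s-1)\|\zeta\|_H^{s-2}I$. Integration along a segment gives

$$\big\langle\xi-\eta,\|\xi\|_H^{s-2}\xi-\|\eta\|_H^{s-2}\eta\big\rangle\ge(s-1)\max\{\|\xi\|_H,\|\eta\|_H\}^{s-2}\|\xi-\eta\|_H^2.\tag{4}$$

The duality mappings of $E$ and $E^*=L^q$ are
$$J_Eu=\|u\|^{2-p}u^{\langle p-1\rangle},\qquad J_E^{-1}f=\|f\|^{2-q}f^{\langle q-1\rangle}.$$
If $p\le2$, then $J_E^{-1}$ is Lipschitz; see [17]. The Mazur maps $u\mapsto u^{\langle p-1\rangle}$ and $f\mapsto f^{\langle q-1\rangle}$ are mutually inverse homeomorphisms. If $p\ge2$, the first is Lipschitz on bounded sets, by (3) and Hölder's inequality.

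For $0<\gamma\le1$, a mapping $\Phi$ between Banach spaces is *of class $\mathcal H^\gamma$* if
$$\|\Phi x-\Phi y\|\le K(1+\|x\|+\|y\|)^{1-\gamma}\|x-y\|^\gamma\quad\text{for all }x,y.$$
Such a mapping is $\gamma$-Hölder on bounded sets, and $\mathcal H^1$ is the class of Lipschitz mappings.

As in [16], $U$ is *demiclosed* if $x_n\rightharpoonup x$ and $x_n-Ux_n\to0$ imply $x\in F(U)$. If $F(U)\ne\emptyset$, the constant sequence $\{U\}$ then satisfies condition (I). We call $U$ *boundedly regular* if $d(x_n,F(U))\to0$ for each bounded sequence with $x_n-Ux_n\to0$.

A mapping $T$ on a smooth Banach space $V$ is *of type* (P) [4] if
$$\langle Ty-Ty',J_V(y-Ty)-J_V(y'-Ty')\rangle\ge0\quad\text{for all }y,y'\in V .$$
If it has a fixed point, it is $1$-generalized demimetric. In uniformly convex smooth spaces, metric projections are of type (P). So are the *metric resolvents* $R_t$, $t>0$, of a maximal monotone operator $B$. These are defined by $J_V(y-R_ty)\in tBR_ty$, and $F(R_t)=B^{-1}0$; see [4].

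The first lemma is essentially the computation (15) of [16].

**Lemma 2.1.** *Let $V$ be smooth, let $A\colon E\to V$ be bounded, linear and nonzero, and let $T$ be $1$-generalized demimetric on $V$ with $A^{-1}F(T)\ne\emptyset$. For $r\neq0$, the mapping $W$ in* (2) *is $r\|A\|^2$-generalized demimetric and $F(W)=A^{-1}F(T)$.*

**Proof.** Let $x\in E$, $z\in A^{-1}F(T)$ and $\xi=J_V(Ax-TAx)$. Then $\langle x-z,A^*\xi\rangle\ge\|\xi\|^2$. Hence $A^*\xi=0$ only if $\xi=0$, which identifies $F(W)$. Since $J_E(x-Wx)=rA^*\xi$,
$$r\|A\|^2\langle x-z,J_E(x-Wx)\rangle\ge r^2\|A\|^2\|\xi\|^2\ge\|x-Wx\|^2.\qquad\square$$

**Lemma 2.2.** *Let $U\colon E\to E$ be $\theta$-generalized demimetric and let $F(U)$ contain a closed subspace $C$. For $x\in E$ and $u=x-Ux$,*
$$u^{\langle p-1\rangle}\in C^\perp,\qquad\theta\langle x,u^{\langle p-1\rangle}\rangle\ge\|u\|^p,\qquad\|u\|\le|\theta|\,\|x\|.$$

**Proof.** By (1), the linear functional $z\mapsto\theta\langle z,J_Eu\rangle$ is bounded above on $C$, so it vanishes there. The two inequalities follow from (1) with $z=0$. $\square$

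## 3. Main results

We begin by constructing the second space. Let $H$ be a real Hilbert space. We consider nonzero bounded linear operators $A\colon E\to H$ for which some $w\in L^q$ satisfies

$$|A^*\xi|\le\|\xi\|_H\,w\quad\text{almost everywhere, for each }\xi\in H.\tag{5}$$

Every nuclear operator, and so every operator of finite rank, satisfies (5): if $A=\sum_j\langle\cdot,f_j\rangle y_j$ with $\sum_j\|f_j\|\|y_j\|_H<\infty$, take $w=\sum_j\|y_j\|_H|f_j|$.

If $V$ is $H$ with an equivalent norm, we identify $V^*$ with $H$ through the inner product and denote its norm by $N$. The operator $A^*$ is unchanged.

**Lemma 3.1.** *Let $A$ satisfy* (5)*, let $\varepsilon>0$, and let $0<\gamma\le1$ with $\gamma<\gamma_p$. There is a uniformly convex and uniformly smooth renorming $V$ of $H$, with $\|y\|_V\le\|y\|_H\le(1+\varepsilon)\|y\|_V$, such that the quantity*
$$M(\xi,\eta)=\langle J_V^{-1}\xi-J_V^{-1}\eta,\xi-\eta\rangle$$
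*satisfies, for all $\xi,\eta\in V^*$,*

$$N(\xi-\eta)^2\le KM(\xi,\eta),\tag{6}$$

$$\|J_E^{-1}A^*\xi-J_E^{-1}A^*\eta\|\le K\max\{N(\xi),N(\eta)\}^{1-\gamma}M(\xi,\eta)^{\gamma/2}.\tag{7}$$

**Proof.** If $p\le2$, then $J_E^{-1}$ is Lipschitz and $V=H$ works. Let $p>2$, so that $q<2$. Since $M(\xi,\eta)\le4\max\{N(\xi),N(\eta)\}^2$, estimate (7) for one exponent implies it for all smaller ones. As $2/p<\min\{1,\gamma_p\}$, we may assume $\gamma\ge2/p$. Put
$$s=2+q-\gamma p .$$
Then $1<s\le q$. The inequality $s>1$ is exactly the hypothesis $\gamma<\gamma_p$.

After multiplying $A$ by a constant, we may assume $\|w\|_q=1$. Let $\nu$ be the probability measure $w^q\,d\mu$ and put $g_\xi=A^*\xi/w$. Then $|g_\xi|\le\|\xi\|_H$ holds $\nu$-almost everywhere. Define
$$N(\xi)=\Big(\|\xi\|_H^s+\varepsilon\int|g_\xi|^s\,d\nu\Big)^{1/s}.$$
We have $\|\xi\|_H\le N(\xi)\le(1+\varepsilon)\|\xi\|_H$. The space $(H,N)$ is isometric to a subspace of $H\oplus_sL^s(\nu)$, so it is uniformly convex and uniformly smooth. The same holds for its dual, which we take as $V$. The gradient $j$ of $N^s/s$ is given by
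$$\langle j\xi,\eta\rangle=\|\xi\|_H^{s-2}\langle\xi,\eta\rangle+\varepsilon\int g_\xi^{\langle s-1\rangle}g_\eta\,d\nu,$$
and $J_V^{-1}\xi=N(\xi)^{2-s}j\xi$.

By symmetry, homogeneity and continuity, it suffices to treat $N(\xi)=1$ and $N(\eta)=b\in(0,1]$. Write
$$M=M(\xi,\eta),\quad g=g_\xi,\quad h=g_\eta,\quad\sigma=\max\{|g|,|h|\},\quad\delta=\|\xi-\eta\|_H.$$

We first bound $M$ from below. Since $\|j\xi\|_V=1$ and $\|j\eta\|_V=b^{s-1}$, there are $u,v\in[0,2]$ with $\langle j\xi,\eta\rangle=b(1-u)$ and $\langle j\eta,\xi\rangle=b^{s-1}(1-v)$. Expanding, we get
$$M=(1-b)^2+bu+bv,\qquad\langle j\xi-j\eta,\xi-\eta\rangle=(1-b)(1-b^{s-1})+bu+b^{s-1}v .$$
Here $1-b^{s-1}\le1-b$. Also $b^{s-1}v\le2bv$ if $b\ge1/2$, and $b^{s-1}v\le8(1-b)^2$ if $b\le1/2$. Hence $\langle j\xi-j\eta,\xi-\eta\rangle\le9M$. Applying (4) and (3) to the two parts of $j$, we obtain

$$\delta^2+\int|g-h|^2\sigma^{s-2}\,d\nu\le KM.\tag{8}$$

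In particular, (6) holds.

Next, $|g-h|\le\delta$ and $|g-h|\le2\sigma$. Since $2\le\gamma p\le p$ and $q-\gamma p=s-2$, inequality (3) gives
$$\begin{aligned}
|g^{\langle q-1\rangle}-h^{\langle q-1\rangle}|^p&\le K|g-h|^p\sigma^{q-p}\\
&\le K|g-h|^2\,\delta^{\gamma p-2}(2\sigma)^{p-\gamma p}\sigma^{q-p}
\le K\delta^{\gamma p-2}|g-h|^2\sigma^{s-2}.
\end{aligned}$$
We integrate with respect to $\nu$ and use $w^{(q-1)p}=w^q$ and (8). This yields

$$\|(A^*\xi)^{\langle q-1\rangle}-(A^*\eta)^{\langle q-1\rangle}\|^p\le K\delta^{\gamma p-2}M\le KM^{\gamma p/2}.\tag{9}$$

Finally, if $f_1,f_2\in L^q$ and $\|f_2\|\le\|f_1\|\le1$, then
$$\begin{aligned}
\|J_E^{-1}f_1-J_E^{-1}f_2\|&\le\|f_1^{\langle q-1\rangle}-f_2^{\langle q-1\rangle}\|+\big(\|f_1\|^{2-q}-\|f_2\|^{2-q}\big)\|f_2\|^{q-1}\\
&\le\|f_1^{\langle q-1\rangle}-f_2^{\langle q-1\rangle}\|+\|f_1-f_2\|.
\end{aligned}$$
Apply this to $A^*\xi$ and $A^*\eta$, in the appropriate order. Their distance is at most $\delta$, and $\delta\le KM^{1/2}\le KM^{\gamma/2}$ because $M\le4$. Together with (9), this proves (7). $\square$

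**Theorem 3.2.** *Let $A$, $\gamma$ and $V$ be as in Lemma 3.1 and put $\Phi=J_E^{-1}A^*J_V$. If $T\colon V\to V$ is of type* (P) *or is Lipschitz, then $\Phi(I-T)$ and the mapping $W$ in* (2) *are of class $\mathcal H^\gamma$.*

*In particular, for $p<p_0$ one may take $\gamma=1$. The mappings $\Phi(I-T)$ with $T$ of type* (P) *then have a common Lipschitz constant.*

**Proof.** Let $T$ be of type (P), and put $\xi=J_V(y-Ty)$ and $\eta=J_V(y'-Ty')$. Then

$$M(\xi,\eta)\le\langle y-y',\xi-\eta\rangle.\tag{10}$$

By (6), the right side is at most $K\|y-y'\|M(\xi,\eta)^{1/2}$. Therefore

$$N(\xi-\eta)+M(\xi,\eta)^{1/2}\le K\|y-y'\|,\tag{11}$$

with $K$ independent of $T$. Taking $y'=0$ gives $N(\xi)\le\|T0\|+K\|y\|$. Now (7) shows that $\Phi(I-T)$ is of class $\mathcal H^\gamma$, with a constant independent of $T$ when $\gamma=1$.

The case $T=0$ shows that $\Phi$ is of class $\mathcal H^\gamma$, and this settles Lipschitz $T$. The assertion about $W$ follows from $W=I-r\Phi(I-T)A$. $\square$

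Every closed convex set can be written as a split constraint to which this applies.

**Theorem 3.3.** *Let $C\subset E$ be nonempty, closed and convex, and let $0<\gamma\le1$ with $\gamma<\gamma_p$.*

1. *For each $\theta\ne0$, there is a demiclosed $\theta$-generalized demimetric mapping $U$ of class $\mathcal H^\gamma$ with $F(U)=C$.*
2. *There is a maximal monotone operator $B\colon E\to E^*$ with $B^{-1}0=C$ whose metric resolvents are all of class $\mathcal H^\gamma$.*

**Proof.** If $C=E$, take $U=I$ and $B=0$. Otherwise, by separation and the Lindelöf property of $E\setminus C$,
$$C=\{x:\langle x,f_k\rangle\le c_k\text{ for all }k\in\mathbb N\}$$
with nonzero $f_k\in L^q$. Rescale these inequalities so that $\sum_k(\|f_k\|+|c_k|)<\infty$. The operator $Ax=(\langle x,f_k\rangle)_k$ from $E$ to $H=\ell^2$ is nuclear, and $C=A^{-1}D$ for $D=\{y:y_k\le c_k\text{ for all }k\}$. Choose $V$ by Lemma 3.1 and let $T$ be the metric projection of $V$ onto $D$.

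For the first assertion, let $U=W$ with $r=\theta/\|A\|^2$. Lemma 2.1 and Theorem 3.2 give everything except demiclosedness. This holds because $A$ is compact and $x-Ux$ is a continuous function of $Ax$.

For the second, let $B=A^*J_V(I-T)A$. It is monotone by (10) and continuous by (11). Being defined everywhere, it is maximal monotone. Also $B^{-1}0=F(W)=C$. Let $z=R_tx$ and $z'=R_tx'$, and put $\xi=J_V(Az-TAz)$ and $\eta=J_V(Az'-TAz')$. Then
$$x-z=tJ_E^{-1}A^*\xi,\qquad x'-z'=tJ_E^{-1}A^*\eta.$$
By (10) and the monotonicity of $J_E^{-1}$,
$$M(\xi,\eta)\le\langle z-z',A^*\xi-A^*\eta\rangle\le\langle Ax-Ax',\xi-\eta\rangle .$$
So (11) holds with $y=Ax$ and $y'=Ax'$. As before, (7) shows that $I-R_t$, and hence $R_t$, is of class $\mathcal H^\gamma$. $\square$

For $p\ne2$ and $\gamma=1$, these mappings cannot in general be retractions onto $C$. Indeed, Lindenstrauss [12] proved that a reflexive subspace which is a Lipschitz retract is complemented.

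We turn to sharpness. For $p\ge p_0$, call $\gamma\in(0,1]$ *forbidden* if $\gamma>\gamma_p$ or $\gamma=1$. Let $S^{m-1}$ be the Euclidean unit sphere of $\mathbb R^m$, and give $\mathcal L(E,\mathbb R^m)$ the operator norm.

**Lemma 3.4.** *Let $p\ge p_0$ and $m\ge2$. There is a dense $G_\delta$ set $\mathcal G_m\subset\mathcal L(E,\mathbb R^m)$ of surjections with the following property. If $A\in\mathcal G_m$ and the range of $\xi\colon S^{m-1}\to\mathbb R^m\setminus\{0\}$ meets every ray from the origin, then*
$$u(v)=(A^*\xi(v))^{\langle q-1\rangle}$$
*is not $\gamma$-Hölder on $S^{m-1}$ for any forbidden $\gamma$.*

**Proof.** Put $\Lambda_n=\{1\}\times\{0,\frac1n,\dots,1\}^{m-1}$ and
$$d_n(A)=\min\big\{\|(A^*\xi)^{\langle q-1\rangle}-(A^*\eta)^{\langle q-1\rangle}\|:\ \xi,\eta\in\Lambda_n,\ \xi\ne\eta\big\}.$$
Each $d_n$ is continuous, so the set $\mathcal O(\gamma,L)=\{A:\sup_nn^\gamma d_n(A)>L\}$ is open. We show that it is dense when $\gamma$ is forbidden.

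Fix $A$ and $\varepsilon>0$. Take a sequence of disjoint sets of finite positive measure. After discarding finitely many of them, their union $\Omega'$ satisfies $\|1_{\Omega'}A^*\|<\varepsilon$. Given $n$, let $f_{i,k}$, for $2\le i\le m$ and $-n\le k\le n$, be the indicator functions of distinct sets among those remaining, normalized in $L^q$. Define $A_n$ by
$$A_n^*\xi=1_{\Omega\setminus\Omega'}A^*\xi+\varepsilon n^{-1/q}\sum_{i,k}\Big(\xi_i-\frac kn\xi_1\Big)f_{i,k}.$$
Then $\|A_n-A\|\le K\varepsilon$, where $K$ depends only on $m$.

Let $\xi,\eta\in\Lambda_n$ be distinct. Interchanging them if necessary, we find $i$ and an integer $b\in[0,n]$ with $\eta_i=b/n$ and $\xi_i\ge(b+1)/n$. For $1\le l\le n$ and $k=b-l+1$,
$$\eta_i-\frac kn=\frac{l-1}n,\qquad\xi_i-\frac kn\ge\frac ln .$$
Since $q<2$, we have $l^{q-1}-(l-1)^{q-1}\ge(q-1)l^{q-2}$. Integrating only over the supports of these $n$ functions $f_{i,k}$, we get
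$$\big(n^\gamma d_n(A_n)\big)^p\ge\varepsilon^q(q-1)^p\,n^{\gamma p-q-1}\sum_{l=1}^nl^{q-p}.$$
If $\gamma>\gamma_p$, the exponent of $n$ is positive. Otherwise $\gamma=1$ and $p=p_0$; then the exponent is zero and the sum is $\sum_{l\le n}1/l$. In both cases the right side tends to infinity. Thus $A_n\in\mathcal O(\gamma,L)$ for large $n$, which proves density.

Let $\mathcal G_m$ be the intersection of the open dense set of surjections with all $\mathcal O(\gamma,L)$, where $\gamma$ is rational and forbidden and $L\in\mathbb N$. By Baire's theorem it is a dense $G_\delta$ set. For $A\in\mathcal G_m$, we have $\sup_nn^\gamma d_n(A)=\infty$ for every forbidden $\gamma$.

Suppose now that $A\in\mathcal G_m$ and that $u$, as in the statement, is $\gamma$-Hölder with $\gamma$ forbidden. Since $A^*\xi(v)=u(v)^{\langle p-1\rangle}$ and $A^*$ is injective, $\xi$ is $\gamma$-Hölder too. By compactness it is bounded away from zero. Put $\hat\xi=\xi/\|\xi\|_\infty$. Then the mapping
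$$v\mapsto(A^*\hat\xi(v))^{\langle q-1\rangle}=\|\xi(v)\|_\infty^{1-q}\,u(v)$$
is $\gamma$-Hölder. The range of $\hat\xi$ contains $\Lambda_n$. Choose one preimage for each of its $(n+1)^{m-1}$ points. By comparison of areas on $S^{m-1}$, two of these preimages are within distance $K/n$. Hence $d_n(A)\le Kn^{-\gamma}$ for all $n$, a contradiction. $\square$

**Theorem 3.5.** *Let $p\ge p_0$, $m\ge2$ and $A\in\mathcal G_m$. Let $\gamma$ be forbidden and let $O$ be a neighborhood of some point of $\ker A$.*

1. *No generalized demimetric mapping $U$ with $F(U)=\ker A$ is $\gamma$-Hölder on $O$.*
2. *If $\{U_n\}$ is a sequence of generalized demimetric mappings, with arbitrary parameters, which satisfies condition* (I) *and $\cap_nF(U_n)=\ker A$, then only finitely many $U_n$ are $\gamma$-Hölder on $O$.*

**Proof.** Let $z\in\ker A$ be interior to $O$ and let $R$ be a linear right inverse of $A$. Choose $\rho>0$ such that $x(v)=z+\rho Rv\in O$ for all $v\in S^{m-1}$. The set $\Sigma=x(S^{m-1})$ is compact and disjoint from $\ker A$.

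Let $U$ be $\theta$-generalized demimetric with $\ker A\subset F(U)$ and $F(U)\cap\Sigma=\emptyset$. We claim that $U$ is not $\gamma$-Hölder on $\Sigma$. Put $u(v)=x(v)-Ux(v)$. Since $(\ker A)^\perp$ is the range of $A^*$, Lemma 2.2 gives a unique $\xi(v)\in\mathbb R^m$ with
$$u(v)^{\langle p-1\rangle}=A^*\xi(v),\qquad\theta\rho\langle v,\xi(v)\rangle\ge\|u(v)\|^p>0 .$$
Suppose that $U$ is $\gamma$-Hölder on $\Sigma$. Then $u$ is $\gamma$-Hölder and $\xi$ is continuous. By the last inequality, the linear homotopy from $\xi$ to $v\mapsto(\operatorname{sgn}\theta)v$ avoids the origin. So $\xi/\|\xi\|_2$ has degree $\pm1$ and maps onto $S^{m-1}$. This contradicts Lemma 3.4. The claim follows, and with it the first assertion.

For the second, suppose that $U_n$ has a fixed point $x_n\in\Sigma$ for infinitely many $n$, and put $x_n=0$ for the other indices. Then $x_n=U_nx_n$ for all $n$, and $\{x_n\}$ has a cluster point in $\Sigma$. This violates condition (I). Hence the claim applies to all but finitely many $U_n$. $\square$

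Finally, we show that demiclosedness in Theorem 3.3 cannot be replaced by bounded regularity. The proof uses a diagonal subspace of the kind introduced by Rosenthal [14], and it averages over the edges of a cube in the spirit of Enflo [8].

**Theorem 3.6.** *Let $p\ne2$. There is a closed subspace $C$ of $E$ with the following property. If $U$ is a boundedly regular generalized demimetric mapping with $F(U)=C$, and $U$ is $\gamma$-Hölder on bounded sets for some $\gamma\in(0,1]$, then $\gamma\le\beta_p$.*

Metric projections are boundedly regular, so the bound is attained by Theorem 1.2.

**Proof.** All constants below are independent of $n$. Give $\{1,\dots,n\}$ the uniform probability, with corresponding norms $\|a\|_r$ and inner product $[a,b]=\frac1n\sum_ja_jb_j$ on $\mathbb R^n$. Let $\Pi_n=\{-\sqrt3,0,\sqrt3\}^n$ carry the product of the probabilities $(\frac16,\frac23,\frac16)$, and let $\zeta_1,\dots,\zeta_n$ be its coordinates. Put $Za=n^{-1/2}\sum_ja_j\zeta_j$.

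By Khintchine's inequality, $c\|a\|_2\le\|Za\|_r\le K\|a\|_2$ for each fixed $r\in[1,\infty)$. The first four moments of $\zeta_j$ are those of a standard Gaussian variable. Hence
$$\mathbb E(Za)(Zb)=[a,b],\qquad\mathbb E(Za)^2(Zb)^2=\|a\|_2^2\|b\|_2^2+2[a,b]^2 .$$
If $\|a\|_2=\|b\|_2=1$, then under the probability with density $(Zb)^2$ the variable $Za$ has second moment at least $1$ and fourth moment at most $K$. The Paley–Zygmund inequality and homogeneity give, for fixed $r>0$,

$$\mathbb E(Zb)^2|Za|^r\ge c\|b\|_2^2\|a\|_2^r.\tag{12}$$

Let $X_n=L^p(\{1,\dots,n\})\oplus_pL^p(\Pi_n)$. Using multiples of disjoint indicator functions, we identify the $\ell^p$-sum of the $X_n$ with a sublattice of $E$, and the $\ell^q$-sum of the $X_n^*$ with the corresponding sublattice of $E^*$. These identifications preserve the norms, the pairing and the Mazur maps. Let $Y\subset E^*$ be the closed span of the subspaces $\{(a,Za):a\in\mathbb R^n\}\subset X_n^*$, and let $C\subset E$ be its annihilator. Then $C^\perp=Y$.

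For $e\in\{-1,1\}^n$, define $x_e\in X_n$ by
$$x_e=(e,0)\quad\text{if }p<2,\qquad x_e=(0,Ze)\quad\text{if }p>2 .$$
In both cases $\|x_e\|\le K$ and $\langle x_e,(a,Za)\rangle=[e,a]$. Taking $a=e$ shows that $d(x_e,C)\ge c$.

Let $U$ be as in the statement, with parameter $\theta$, and put $u_e=x_e-Ux_e$. Bounded regularity and Lemma 2.2 give $c\le\|u_e\|\le K$. By Lemma 2.2, $u_e^{\langle p-1\rangle}\in Y$. Write its $n$-th component as $(a(e),Za(e))$. Then $\theta[e,a(e)]\ge c$ and $\|Za(e)\|_q\le K$, so $c\le\|a(e)\|_2\le K$.

Let $e^j$ be $e$ with its $j$-th sign reversed. Averaging over $e$ and $j$, we get

$$\operatorname*{Ave}_{e,j}|a_j(e)-a_j(e^j)|\ge\Big|\operatorname*{Ave}_{e,j}e_j\big(a_j(e)-a_j(e^j)\big)\Big|=2\Big|\operatorname*{Ave}_e[e,a(e)]\Big|\ge c.\tag{13}$$

Put $\Delta=\max_{e,j}\|u_e-u_{e^j}\|$. The $n$-th component of $u_e$ is $\big(a(e)^{\langle q-1\rangle},(Za(e))^{\langle q-1\rangle}\big)$.

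Suppose that $p>2$, and put $\sigma_{e,j}=\max\{|a_j(e)|,|a_j(e^j)|\}$. Looking only at the atom $j$, which has mass $1/n$, we obtain from (3)
$$|a_j(e)-a_j(e^j)|\le Kn^{1/p}\Delta\,\sigma_{e,j}^{2-q}.$$
The average of $\sigma_{e,j}^2$ is at most $K$, and $0<2-q<1$. Thus (13) gives $\Delta\ge cn^{-1/p}$. On the other hand $\|x_e-x_{e^j}\|\le Kn^{-1/2}$, so $\Delta\le Kn^{-\gamma/2}$. Letting $n\to\infty$, we get $\gamma\le2/p$.

Suppose that $p<2$. By (13), there are $e$ and $j$ for which $b=a(e)-a(e^j)$ satisfies $\|b\|_2\ge cn^{-1/2}$. By Hölder's inequality, (3) and (12) with $r=q-2>0$,
$$\Delta\|Zb\|_q\ge\mathbb E\,Zb\,\Big((Za(e))^{\langle q-1\rangle}-(Za(e^j))^{\langle q-1\rangle}\Big)\ge c\,\mathbb E(Zb)^2|Za(e)|^{q-2}\ge c\|b\|_2^2 .$$
Hence $\Delta\ge cn^{-1/2}$. Since $\|x_e-x_{e^j}\|=2n^{-1/p}$, we also have $\Delta\le Kn^{-\gamma/p}$. Therefore $\gamma\le p/2$. $\square$

## 4. Applications

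We now answer the question of the introduction. Statement (v) below concerns the merging of two mappings as in [16, Lemma 4.2]. It shows that for $p\ge p_0$ no formula can do this with Lipschitz mappings, even when both given mappings are linear.

**Theorem 4.1.** *For $E=L^p$ as in Section 2, the following statements are equivalent.*

(i) *$p<(3+\sqrt5)/2$.*

(ii) *Every nonempty closed convex subset of $E$ is the fixed point set of a Lipschitz generalized demimetric mapping.*

(iii) *Every nonempty closed convex subset of $E$ is the zero set of a maximal monotone operator whose metric resolvents are Lipschitz.*

(iv) *Every set $\mathbf G\subset E$ as in Theorem 1.1 is the common fixed point set of a sequence of Lipschitz generalized demimetric mappings satisfying condition* (I)*.*

(v) *The conclusion of* (iv) *holds for $F(S)\cap F(T)$ whenever $S$ and $T$ are bounded linear $1$-generalized demimetric mappings on $E$.*

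(vi) *For each surjection $A\in\mathcal L(E,\mathbb R^2)$, there is a smooth renorming $V$ of $\mathbb R^2$ for which $J_E^{-1}A^*J_VA$ is Lipschitz.*

**Proof.** Assume (i), so that $\gamma=1$ is allowed in Theorems 3.2 and 3.3. These give (ii), (iii) and (vi). The sets in (iv) and (v) are nonempty, closed and convex. For them we take the constant sequence formed by the demiclosed mapping of Theorem 3.3.

Assume $p\ge p_0$ and choose $A=(f_1,f_2)\in\mathcal G_2$. By Theorem 3.5, statements (ii) and (iii) fail for $\ker A$. This set equals $\mathbf G$ when $S_n=I$ and $T_n=0$ on the Euclidean plane, so (iv) fails. It is also the common fixed point set of the metric projections
$$x\mapsto x-\|f_i\|^{-2}\langle x,f_i\rangle J_E^{-1}f_i,\qquad i=1,2,$$
onto $\ker f_1$ and $\ker f_2$. These are linear, so (v) fails. Finally, for any smooth $V$, Lemma 2.1 with $T=0$ shows that $I-J_E^{-1}A^*J_VA$ is generalized demimetric with fixed point set $\ker A$. So (vi) fails. $\square$

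For a split feasibility constraint given by a surjection onto $\mathbb R^m$, the obstruction of Theorem 3.6 is absent, and one gets a linear error bound as well.

**Theorem 4.2.** *Let $p<p_0$ and let $A\in\mathcal L(E,\mathbb R^m)$ be surjective. There are a uniformly convex and smooth renorming $V$ of $\mathbb R^m$ and constants $L,\kappa>0$ such that, for every nonempty closed convex $D\subset V$, the mapping*
$$W=I-\|A\|^{-2}J_E^{-1}A^*J_V(I-P_D)A$$
*is $L$-Lipschitz and $1$-generalized demimetric, and*
$$\kappa\,d(x,A^{-1}D)\le\|x-Wx\|\le d(x,A^{-1}D),\qquad\forall x\in E.$$

**Proof.** By Lemma 2.1, Theorem 3.2 and (1), only the lower estimate needs proof. Let $R$ be a linear right inverse of $A$ and put $y=Ax-P_DAx$. Then $x-Ry\in A^{-1}D$. Since $R^*A^*=I$,
$$d(x,A^{-1}D)\le\|R\|\|y\|\le\|R\|^2\|A^*J_Vy\|=\|R\|^2\|A\|^2\|x-Wx\|.\qquad\square$$

The threshold also has a geometric meaning. The *shadow boundary* of the unit ball along a closed subspace $C$ is
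$$\mathcal S(C)=\{x:\|x\|=d(x,C)=1\}=J_E^{-1}\{f\in C^\perp:\|f\|=1\}.$$
If $C$ has codimension two, this is a simple closed curve. The size of shadow boundaries of convex bodies in $\mathbb R^n$ has been studied in [9, 10], and infinite length is known to occur there. For the unit ball of $L^p$ we obtain an exact criterion.

**Theorem 4.3.** *If $p<p_0$, then $\mathcal S(C)$ has finite length for every closed subspace $C\subset E$ of codimension two. If $p\ge p_0$, then $\mathcal S(\ker A)$ has infinite length for every $A$ in the dense $G_\delta$ set $\mathcal G_2$.*

**Proof.** Let $p<p_0$ and write $C=\ker A$ with $A\colon E\to\mathbb R^2$ surjective. The mapping $\Phi$ of Theorem 3.2, with $\gamma=1$, is a homogeneous Lipschitz bijection of $\mathbb R^2$ onto $J_E^{-1}C^\perp$. Hence $v\mapsto\Phi v/\|\Phi v\|$ is a Lipschitz parametrization of $\mathcal S(C)$ by $S^1$.

Let $p\ge p_0$ and $A\in\mathcal G_2$. If $\mathcal S(\ker A)$ had finite length, it would have a Lipschitz parametrization $u$ by $S^1$. Then $u^{\langle p-1\rangle}=A^*\xi$, where $\xi$ does not vanish and its range meets every ray from the origin. This contradicts Lemma 3.4. $\square$
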